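# How Much of a Private Pretrained Model Must Federated Training Expose?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In pretrained-model-aided federated learning, a server steers a small shared model with a large private one. The private model is never transmitted, but the clients see every shared model they are asked to evaluate. We determine how much this must reveal. Consider the objective of AugFL, with $n$ trainable parameters and target gradient norm $\epsilon$. There is an explicit quantity $T$, of order $\epsilon^{-2}$ with personalization and $\epsilon^{-3/2}$ without it, such that the worst-case unavoidable exposure of an $m$-bit pretrained model is $\Theta(\min\{m,nT\})$ bits. On one family of instances, a passive observer of any successful run recovers an entire $\Omega(nT)$-bit model exactly, unless the protocol makes $2^{\Omega(n/\log^2T)}$ loss evaluations. On the same instances, the client losses are independent of the pretrained model, and a solution can be described in $O(n/\log T)$ bits. A quantized descent method attains the matching upper bound.

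## I. Introduction

Pretrained models (PMs) can compensate for scarce client data in federated learning (FL), but their owners may be unwilling to distribute them. Yue et al. [1] address this with AugFL. The clients train a small meta-model, and the PM acts on it only through a regularizer computed at the server. The design has two goals: keep the PM from the clients, and add nothing to their workload.

There is a natural reason to expect such a design to protect the PM. The meta-model has $n$ parameters and the PM has many more, so the result of training can carry only a small part of it. However, the clients also see the intermediate models. This raises the question: *must training expose more of the PM than the trained model does, and if so, how much more?*

In AugFL itself, clients who pool their messages can solve the aggregation rule for one gradient of the regularizer per round. A better protocol might avoid this. The server could iterate privately, add noise, or hide its real queries among decoys. With $\exp(O(n\log(1/\epsilon)))$ evaluations, it could even tabulate the client losses on a fixed grid and reveal only the answer. We show that, in the worst case, nothing substantially cheaper works.

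Our contributions are as follows.

- **Forced disclosure.** We construct instances on which reaching an $\epsilon$-stationary point discloses an entire PM of $\Omega(nT)$ bits, where $T$ is defined in (2). One decoder works against all protocols, and it reads only the evaluated points and the final model (Theorem 2). The result needs only $n\gtrsim\log^3T$, so the PM may be superpolynomially larger than the meta-model.
- **A matching protocol.** On every instance, a quantized descent method exposes $O(nT)$ bits plus one rounded vector (Theorem 1). The two bounds agree up to absolute constants, including their dependence on the smoothness parameters (Corollary 1).
- **Stationarity as a proof of knowledge.** We embed a recursive algebraic proof system in a multiscale landscape. Any stationary point that a protocol can find certifies that every block of the PM was submitted to a client.

Section II reviews related work. Section III gives the model and the protocol, and Section IV proves the bounds. Section V discusses their consequences and scope.

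## II. Related Work

**Pretrained-model-aided federated learning.** The objective of [1] adds a knowledge-transfer term to MAML [2]. Its smoothness assumptions are close to those of Fallah et al. [3]. The analysis in [1] gives an $O(\epsilon^{-2})$ round bound but does not measure what the rounds reveal.

**Model extraction and query privacy.** Extraction attacks [4] and impossibility results for preventing distillation [5] assume that the attacker can query the model. Gradient inversion [6] attacks a prescribed message format. Here the owner designs the protocol and need not answer any query about the PM.

The closest line of work is private sequential learning [7] and learner-private convex optimization [8]. There, a learner hides the minimizer of a one-dimensional or separable function from an observer of its queries, at an additive or multiplicative overhead. In our setting the solution is public, the secret is part of the objective, and no polynomial overhead suffices in high dimension. It is classical that some two-party functions cannot be computed privately [9]. That does not settle the present search problem, where the server may return whichever stationary point reveals least.

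**Complexity of stationary points.** The lower bounds of [10]–[12] count evaluations and do not constrain what the evaluated points reveal. Bounds on total communication do not do so either, since the traffic could flow mostly toward the server. Our upper bound adapts the differential quantization of Tsitsiklis and Luo [13].

**Local search and proof systems.** Hubáček and Yogev [14] embed verifiable paths in continuous landscapes. Choudhuri et al. [15] and Bitansky and Gerichter [16] derive hardness of local search from incrementally verifiable proofs. Our discrete ingredients come from this literature: merging proofs along a tree [17], merging two polynomial claims by restricting to a line [18], random-oracle challenges [19], and extraction from a query log [20]. The new parts are their use to force disclosure and the smooth embedding. The embedding spends only $O(\epsilon^2)$ of objective value per $\Omega(n)$ disclosed bits, and it splits into a MAML loss and an independent regularizer.

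## III. Federated Meta-Learning with Limited Exposure

### A. Problem Formulation

Client $i\in\mathcal I$ has a support loss $L_i^s$, a query loss $L_i^q$ and a weight $w_i\ge0$, with $\sum_iw_i=1$. The server holds a PM, which we regard as a bit string $\theta_p\in\{0,1\}^m$. Starting from $0\in\mathbb R^n$, the parties work on the objective of [1]:

$$
F(\theta)=\underbrace{\sum_{i\in\mathcal I}w_iL_i^q(\phi_i(\theta))}_{f(\theta)}+\lambda R(\theta,\theta_p),\qquad \phi_i(\theta)=\theta-\alpha\nabla L_i^s(\theta). \tag{1}
$$

A point with $\|\nabla F(\theta)\|\le\epsilon$ is an *$\epsilon$-first-order stationary point* ($\epsilon$-FOSP).

**Definition 1 (Protocol, log and view).** In a *protocol*, the server knows $R$ and $\theta_p$. All parties may use unlimited computation, communication and randomness. The losses are accessed only through *evaluations*, in which a client obtains the value, gradient and Hessian of one of its losses at a point known to it. At the end, a final model is given to the clients.

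The *log* is the ordered list of evaluated points, followed by the final model. The clients' joint *view* consists of the log, the evaluation results, their randomness and all messages they receive.

This covers AugFL, as well as variants with local steps, noise, compression or decoy queries.

### B. Metered Descent: A Protocol with Few PM-Dependent Messages

The idea is to freeze a local model of one of the two terms of (1), and to send a PM-dependent message only when that model expires. Define

$$
J_i(\theta)=I-\alpha\nabla^2L_i^s(\theta),\qquad \Gamma(\theta)=\sum_iw_iJ_i(\theta)\nabla^2L_i^q(\phi_i(\theta))J_i(\theta).
$$

Let $\mathcal N(a,b)$ be a fixed $b$-net of the ball of radius $a$ about the origin, with at most $(1+2a/b)^n$ points. *Rounding to* a set means taking a nearest point of it.

**Algorithm 1 (Metered descent).** The inputs are a mode (S or C), a step length $\gamma$, and radii $\varrho,\varrho_0$. In mode S only the server knows the iterate $\theta$. In mode C it is public.

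1. Set $\theta=\bar\theta=0$. In mode C, the server announces $\hat g$, the rounding of $\lambda\nabla R(0,\theta_p)$ to $-\nabla f(0)+\mathcal N(\varrho_0,\epsilon/16)$.
2. Form a gradient estimate $G$.
   - Mode S: $G=\nabla f(\bar\theta)+\Gamma(\bar\theta)(\theta-\bar\theta)+\lambda\nabla R(\theta,\theta_p)$. The clients are contacted once for each new $\bar\theta$.
   - Mode C: $G=\nabla f(\theta)+\hat g$.
3. If $\|G\|\le\epsilon/2$, stop. Mode C outputs $\theta$, and mode S outputs its rounding to $\bar\theta+\mathcal N(\varrho,32\gamma)$.
4. Set $\theta\leftarrow\theta-\gamma G/\|G\|$. If now $\|\theta-\bar\theta\|>\varrho$, *refresh*.
   - Mode S: replace $\bar\theta$ by the rounding of $\theta$ to $\bar\theta+\mathcal N(2\varrho,\varrho/2)$, and announce it.
   - Mode C: set $\bar\theta\leftarrow\theta$, replace $\hat g$ by the rounding of $\lambda\nabla R(\theta,\theta_p)$ to $\hat g+\mathcal N(\epsilon/8,\epsilon/16)$, and announce it.
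5. Return to step 2.

## IV. Exposure Analysis

We first bound the exposure of Algorithm 1 and then show that no protocol does better. The letters $c,C$ denote positive absolute constants whose values may change between occurrences.

**Assumption 1 (Client losses).** Each $L_i^s$ and $L_i^q$ is twice continuously differentiable. Its gradient has norm at most $\beta$ and is $\mu$-Lipschitz, and its Hessian is $\zeta$-Lipschitz. Moreover, $0\le\alpha\le1/\mu$.

**Assumption 2 (Regularizer and gap).** For every $\theta_p$, the function $R(\cdot,\theta_p)$ is twice continuously differentiable with $\mu_r$-Lipschitz gradient, and $F(0)-\inf F\le\Delta$.

These are the smoothness and boundedness conditions used in [1], with the gap and the range of $\alpha$ made explicit. Set

$$
\kappa_c=\alpha\beta\zeta+\min\{\mu,\sqrt{\zeta\epsilon}\},\qquad \kappa=\min\{\kappa_c,\lambda\mu_r\},\qquad T=\frac{\kappa\Delta}{\epsilon^2}, \tag{2}
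$$

and let $\nu=4\mu+\alpha\beta\zeta+\lambda\mu_r$.

### A. Achievable Exposure

**Lemma 1.** Under Assumptions 1–2, $\nabla F$ is $\nu$-Lipschitz. If $\|\theta-\bar\theta\|=d$, then

$$
\|\nabla f(\theta)-\nabla f(\bar\theta)-\Gamma(\bar\theta)(\theta-\bar\theta)\|\le d\,\big(\alpha\beta\zeta+\min\{8\mu,5\zeta d\}\big).
$$

All lemmas are proved in the Appendix.

**Theorem 1 (Achievable exposure).** Suppose that Assumptions 1–2 hold and $T\ge1$. Run Algorithm 1 with

$$
\gamma=\frac{\epsilon}{128\nu},\qquad \varrho=\frac{\epsilon}{64\kappa},\qquad \varrho_0=\sqrt{2\nu\Delta},
$$

in mode S if $\kappa=\kappa_c$ and in mode C otherwise. It returns an $\epsilon$-FOSP after $O(\nu\Delta/\epsilon^2)$ evaluations per client. For fixed losses and fixed $R$, the view takes at most $2^{\mathcal B}$ values as $\theta_p$ varies, where

$$
\mathcal B=Cn\big(T+\log(2+\nu\Delta/\epsilon^2)\big).
$$

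In particular, if $\theta_p$ is uniform and independent of the losses, the clients can guess it with probability at most $2^{\mathcal B-m}$.

*Proof.* Since $\gamma\le\varrho/2$, we have $\|\theta-\bar\theta\|\le\varrho$ in step 2 and $\|\theta-\bar\theta\|\le2\varrho$ at each refresh.

We claim that $\|G-\nabla F(\theta)\|\le\epsilon/8$. In mode S, we have $\min\{8\mu,5\zeta\varrho\}\le8\min\{\mu,\sqrt{\zeta\epsilon}\}$, so Lemma 1 bounds the error by $8\kappa_c\varrho=\epsilon/8$.

In mode C, the invariant is $\|\hat g-\lambda\nabla R(\bar\theta,\theta_p)\|\le\epsilon/16$. It holds initially because $\|\nabla F(0)\|^2\le2\nu\Delta$. It survives each refresh because $2\varrho\lambda\mu_r=\epsilon/32$. The error is therefore at most $\epsilon/16+\epsilon/64$.

Each step thus decreases $F$ by at least $3\gamma\epsilon/8-\nu\gamma^2/2\ge\gamma\epsilon/4$. The iterates travel a total distance of at most $4\Delta/\epsilon$, which gives the evaluation bound. At termination $\|\nabla F(\theta)\|\le5\epsilon/8$, and the final rounding adds at most $32\gamma\nu=\epsilon/4$.

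The iterate travels at least $\varrho/2$ between refreshes, so there are at most $512T$ of them. Each selects one of at most $9^n$ net points. The one remaining rounding selects one of at most $(C\nu\Delta/\epsilon^2)^n$ points. Given the losses, these selections determine the view. ∎

### B. A Proof System for the Pretrained Model

For the lower bound, we first describe a discrete certificate that can be obtained only by submitting the whole PM.

Fix an integer $H\ge4$, let $k=\lceil2\log_2H\rceil\le H$, and let $\mathbb F$ be the field with $2^\ell$ elements. Take a complete binary tree of height $H$, with leaves at height $0$. The children of $v$ are $v0$ and $v1$.

Pad $\theta_p$ with zeros and split it into $2^{H-1}$ blocks of $2^k$ field elements, one for each node of height 1. Attach a polynomial $p_v$ to each node:

- At a leaf, $p_v=0$, with no variables.
- At height 1, $p_v$ is the multilinear polynomial in $k$ variables whose coefficients form the block of $v$.
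- At greater heights, $p_v(e,\tau)=(1-\tau)p_{v0}(e)+\tau p_{v1}(e)$.

Each $p_v$ is multilinear in fewer than $2H$ variables. A *claim* at $v$ is a pair $a=(e,z)$ consisting of a point and a field element. It is *true* if $z=p_v(e)$.

A *message* $M$ at an internal node $v$ has two *inputs* $M_0,M_1$, which are claims at the children. For each challenge $\tau$, it has an *output* $M[\tau]$, which is a claim at $v$.

- At height 1, $M$ is any multilinear polynomial $g$ in $k$ variables. Both inputs are $(\varnothing,0)$, and $M[\tau]=(\tau,g(\tau))$ for $\tau\in\mathbb F^k$. The message is *true* if $g=p_v$.
- At greater heights, $M=(e_0,e_1,g)$, where $g$ is univariate of degree at most $2H$. The inputs are $(e_0,g(0))$ and $(e_1,g(1))$. For $\tau\in\mathbb F$,
$$M[\tau]=\big(((1-\tau)e_0+\tau e_1,\ \tau),\ g(\tau)\big).$$
The message is *true* if $g$ is the restriction of $p_v$ to this line.

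**Lemma 2.** Let $\delta=2H/2^\ell$.

1. A true message has true inputs and outputs. Each pair of true claims at the children is the input pair of exactly one true message.
2. If $M$ is false and $\tau$ is uniform, then $M[\tau]$ is true with probability at most $\delta$.
3. If $M\ne M'$ are messages at the same node and $\tau$ is uniform, then $M[\tau]$ is an output of $M'$ with probability at most $\delta$.

The client losses will contain two random *tables*. One assigns a key $K(v,a)\in\mathbb F$ to every claim, and the other assigns a challenge $\tau(v,M)$ to every message. All entries are independent and uniform. Write $\operatorname{out}(v,M)=M[\tau(v,M)]$.

The tables and the PM together determine one *honest* claim $a_v$ at each node. At a leaf, $a_v=(\varnothing,0)$. At an internal node, let $M_v$ be the true message with inputs $a_{v0},a_{v1}$, and set $a_v=\operatorname{out}(v,M_v)$.

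### C. Embedding the Proof System in the Objective

**Registers.** Strings of $b$ bits can be encoded as unit vectors in $\mathbb R^{6b}$ at pairwise distance at least 1. Indeed, a greedy binary code of length $6b$ and relative distance $1/4$ has at least $e^{6b/8}\ge2^b$ words, by Hoeffding's inequality. We write $\operatorname{Enc}$ for such encodings.

Split $\theta$ into a first coordinate $t$ and the following blocks, called *registers*.

- For each height and each side (left or right), there is a *state register*, which encodes triples $(v,e,K)$, and a *value register*, which encodes elements $z\in\mathbb F$. The root has one such pair.
- For each height $h\ge1$, there is a *message register*, which encodes pairs $(v,M)$.

Nodes with the same height and side share their registers. Value and message registers are together called *lookup registers*.

The message register of height 1 needs $O(H^2\ell)$ coordinates, and every other register needs $O(H\ell)$. The total dimension is at most $C_1H^2\ell$ for an absolute constant $C_1$. We take $\ell=\lfloor n/(C_1H^2)\rfloor$ and add any spare coordinates to the root's state register.

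Registers of height $h$ have scale $r_h=2^{h/2}$. For a node $v$ of height $h$, let $\xi_v,\eta_v,\pi_h$ be its state, value and message registers divided by $r_h$. For a claim $a=(e,z)$, let $u_{v,a}=\operatorname{Enc}(v,e,K(v,a))$.

**The clients' function.** Fix a smooth even function $\chi$ that equals 1 on $[-1,1]$, vanishes outside $(-2,2)$, and is nonincreasing on $[0,\infty)$. Let $\omega(x)=\int_0^x\chi$, so that $|\omega|\le2$. Define

$$
\begin{aligned}
B_{v,a}&=\chi(32\|\xi_v-u_{v,a}\|)\,\chi(5\|\eta_v-\operatorname{Enc}(z)\|),\qquad B_v=\sum_aB_{v,a},\\
W_v&=\sum_a64\big(1-\|\xi_v-u_{v,a}\|^2\big)\,\chi(16\|\xi_v-u_{v,a}\|)\,\chi(5\|\eta_v-\operatorname{Enc}(z)\|),\\
D_v&=\sum_MB_{v0,M_0}B_{v1,M_1}\,\chi(5\|\pi_h-\operatorname{Enc}(v,M)\|)\Big(4+2\omega\big(\tfrac12\langle u_{v,\operatorname{out}(v,M)},\xi_v\rangle\big)\Big).
\end{aligned}\tag{3}
$$

At a leaf, set $D_v=4+2\omega(\frac12\langle u_{v,a_v},\xi_v\rangle)$. The sums include false claims and messages, so none of these functions depends on $\theta_p$.

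The gate $B_v$ detects a claim that carries its correct key, and the well $W_v$ holds it in place. The link $D_v$ pulls the register toward a new claim once the children's claims and a message are present.

Within each sum, the summands have disjoint closed supports. Hence $B_v\in[0,1]$, $W_v\in[0,64]$ and $D_v\in[0,8]$. Their derivatives up to order three in the normalized variables are bounded by $C$.

Let $A_{-1}=0$, $S_h=8r_h+2A_{h-1}$ and $A_h=64r_h+S_h$. Define recursively

$$
Z_v=r_hD_v+P_{v0}+B_{v0}P_{v1},\qquad P_v=r_hW_v+B_vS_h+(1-B_v)Z_v, \tag{4}
$$

where the terms involving children are omitted at leaves. Put $P=P_{\rm root}$. By induction,

$$
0\le Z_v\le S_h,\qquad 0\le P_v\le A_h\le246\cdot2^h. \tag{5}
$$

When the gate of $v$ equals 1, its subtree is replaced by the constant $S_h$. This frees the lower registers for reuse.

To separate the scales, define weights

$$
\Lambda_{\rm root}=1,\qquad V_v=\Lambda_v(1-B_v),\qquad \Lambda_{v0}=V_v,\qquad \Lambda_{v1}=V_vB_{v0}.
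$$

Unrolling (4) gives $P=\sum_hP^{(h)}$, where

$$
P^{(h)}=\sum_{v\text{ of height }h}\Lambda_vU_v\ \ge0,\qquad U_v=r_hW_v+B_vS_h+(1-B_v)r_hD_v.
$$

The adaptation step in (1) differentiates the support loss, so we also need a function whose $t$-derivative is $-P$ near $t=0$. As in Whitney's extension method [21], we cut off each scale at its own distance:

$$
E(\theta)=-\sum_{h=0}^Hr_h\,\omega(t/r_h)\,P^{(h)}(\theta).
$$

**The server's function.** Each lookup register $y$ has a *target* $\sigma_y$, which depends only on state registers. For the value register paired with the normalized state register $\xi$,

$$
\sigma_y=\sum_{v,e,K}\chi(5\|\xi-\operatorname{Enc}(v,e,K)\|)\operatorname{Enc}(p_v(e)).
$$

For the message register of height $h$,

$$
\sigma_y=\sum_{v,e_0,e_1,K_0,K_1}\ \prod_{j=0}^1\chi(5\|\xi_{vj}-\operatorname{Enc}(vj,e_j,K_j)\|)\ \operatorname{Enc}(v,M),
$$

where $v$ has height $h$ and $M$ is the true message whose inputs have points $e_0,e_1$. These sums run over all possible keys, so the targets do not depend on the tables. With $\psi(w)=\sqrt{1+\|w\|^2}-1$ and a constant $C_0\ge1$, define

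$$
\Psi(\theta)=\frac{t^2}2+\sum_{\text{state }x}\frac{\|x\|^2}{2r_{h(x)}}+C_0\sum_{\text{lookup }y}r_{h(y)}^2\,\psi\Big(\frac y{r_{h(y)}}-\sigma_y\Big),
$$

where $h(\cdot)$ denotes height. The last term has the form of a distillation loss: it asks one part of $\theta$ to match the PM's response to another part.

We use two normalized objectives, $\Phi_1=\Psi-P$ and $\Phi_2=\Psi+\partial_tE$. They coincide for $|t|\le1$. Since $\Psi\ge0=\Psi(0)$, (5) gives

$$
\Phi_j(0)-\inf\Phi_j\le246\cdot2^H,\qquad j=1,2. \tag{6}
$$

**Lemma 3 (Smoothness).** For all tables and all $\theta_p$, the following bounds hold everywhere in operator norm:

$$
\|\nabla P\|\le C2^{H/2},\qquad \|\nabla^2P\|,\ \|\nabla^3P\|\le C,\qquad \|\nabla^2\Psi\|\le CC_0,
$$

$$
\|\nabla^jE\|\le C2^{(3-j)H/2}\qquad(j=1,2,3).
$$

The gradient of $P$ with respect to a register of height $h$ has norm at most $Cr_h$.

We say that $\theta$ *displays* the claim $a=(e,z)$ at $v$ if $\|\xi_v-u_{v,a}\|<1/2$ and $\|\eta_v-\operatorname{Enc}(z)\|<1/2$. We call $\theta$ *clean* if every true claim it displays is honest.

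**Lemma 4 (Stationary points).** There are absolute constants $C_0$ and $c_0\in(0,1)$ such that the following hold for $j=1,2$.

1. Every clean $\theta$ with $\|\nabla\Phi_j(\theta)\|\le c_0$ displays $a_{\rm root}$.
2. $\Phi_j$ has an exact stationary point that is determined by the tables and $a_{\rm root}$.

**The decoder.** *Read* a normalized register as the string whose codeword lies at distance less than $1/2$, if there is one. The decoder first reads a claim from the root registers of the final model. Given a claim at an internal node $v$, it finds the first message at $v$ in the log that has this claim among its outputs. It passes that message's inputs to the children and recurses. Finally, it returns the coefficients of the messages found at height 1. It uses neither the tables nor the evaluation results.

**Lemma 5 (Extraction).** Fix $\theta_p$ and $j\in\{1,2\}$. Consider a randomized algorithm that knows $\theta_p$, makes at most $Q$ queries, and outputs $\hat\theta$. Each query returns all derivatives, of every order including zero, of all the $P^{(h)}$ at the queried point. Then

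$$
\Pr\big[\|\nabla\Phi_j(\hat\theta)\|\le c_0\text{ and the decoder does not return }\theta_p\big]\le5H^2(Q+1)^2\,2^{-\ell}.
$$

### D. Unavoidable Exposure

Let $\Delta_0=\alpha\beta\min\{\beta,\mu^2/\zeta\}$ if $\alpha>0$, and $\Delta_0=\beta^2/\mu$ if $\alpha=0$. In both cases $\Delta_0\le\beta^2/\mu$.

**Theorem 2 (Forced disclosure).** Suppose that $T\ge C$, $n\ge C\log^3T$, $\Delta\le c\Delta_0$ and $m\le cnT$. There exist a regularizer $R$, a distribution of client losses that does not depend on $\theta_p$, and a decoder with the following properties.

1. Assumptions 1–2 hold for every realization of the losses.
2. For every $\theta_p\in\{0,1\}^m$ and every protocol with at most $Q$ evaluations in total,
$$
\Pr\big[\text{the output is an }\epsilon\text{-FOSP and the log does not decode to }\theta_p\big]\le(Q+1)^2\,2^{-cn/\log^2T}.
$$
3. For each realization of the losses, some set of at most $2^{Cn/\log T}$ points contains an exact stationary point of $F$ for every $\theta_p$.

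*Proof.* Let $\hat\kappa=c_1\kappa$ for a small absolute constant $c_1$, and let $s=\epsilon/(c_0\hat\kappa)$. Choose the largest $H$ with $246\cdot2^H\hat\kappa s^2\le\Delta$. Then $2^H=\Theta(T)$, and the hypotheses give $H\ge4$ and $\ell\ge n/(2C_1H^2)$. The construction stores

$$
2^{H-1}2^k\ell\ \ge\ \frac{2^Hn}{4C_1}\ \ge\ m
$$

bits. Give all clients the same pair of losses, chosen as follows.

*Case 1: $\alpha\beta\zeta<\min\{\mu,\sqrt{\zeta\epsilon}\}$.* Set

$$
L^s=0,\qquad L^q(\theta)=-\hat\kappa s^2P(\theta/s),\qquad \lambda R(\theta,\theta_p)=\hat\kappa s^2\Psi(\theta/s).
$$

Then $F(\theta)=\hat\kappa s^2\Phi_1(\theta/s)$. By Lemma 3, the first three derivatives of $L^q$ are bounded by

$$
C\sqrt{\hat\kappa\Delta},\qquad C\hat\kappa,\qquad C\hat\kappa^2/\epsilon.
$$

Here $\hat\kappa\le2c_1\min\{\mu,\sqrt{\zeta\epsilon}\}$ and $\Delta\le c\beta^2/\mu$. The three bounds are therefore at most $\beta$, $\mu$ and $\zeta$.

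*Case 2: $\alpha\beta\zeta\ge\min\{\mu,\sqrt{\zeta\epsilon}\}$.* Writing $\theta_1$ for the first coordinate, set

$$
L^s(\theta)=\frac{\hat\kappa s^3}{\alpha\beta}E(\theta/s),\qquad L^q(\theta)=-\beta\theta_1,\qquad \lambda R(\theta,\theta_p)=\beta\theta_1+\hat\kappa s^2\Psi(\theta/s).
$$

Then $f(\theta)=-\beta\theta_1+\alpha\beta\,\partial_1L^s(\theta)$, so $F(\theta)=\hat\kappa s^2\Phi_2(\theta/s)$. The first three derivatives of $L^s$ are bounded by

$$
\frac{C\Delta}{\alpha\beta},\qquad \frac{C\sqrt{\hat\kappa\Delta}}{\alpha\beta},\qquad \frac{C\hat\kappa}{\alpha\beta}.
$$

Here $\hat\kappa\le2c_1\alpha\beta\zeta$ and $\Delta\le c\Delta_0$. The three bounds are again at most $\beta$, $\mu$ and $\zeta$.

In both cases $\|\lambda\nabla^2R\|\le CC_0\hat\kappa\le\lambda\mu_r$, and (6) bounds the gap by $\Delta$. This proves part 1.

Next, $\|\nabla F(\theta)\|\le\epsilon$ holds exactly when $\|\nabla\Phi_j(\theta/s)\|\le c_0$. Each evaluation can be simulated by one query at $\theta/s$ in the sense of Lemma 5. Apply that lemma to all parties together, regarded as one algorithm. Since $n\ge C\log^3T$ implies $5H^2\le2^{\ell/2}$, part 2 follows.

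Finally, there are at most $2^{2H\ell}\le2^{Cn/\log T}$ claims at the root. Part 3 follows from Lemma 4(2). ∎

Part 3 shows that the solution does not need to contain much of the PM. The disclosure comes from the process of finding it.

To combine the two theorems, let $\theta_p$ be uniform and independent of the losses. Consider protocols that use at most $Q$ evaluations and return an $\epsilon$-FOSP with probability at least $1/2$ on every instance satisfying Assumptions 1–2. Define the minimax exposure

$$
\mathcal E=\inf_{\text{protocols}}\ \sup_{R,\ \text{loss distributions}}I(\theta_p;\ \text{view}\mid\text{losses}).
$$

**Corollary 1.** Suppose that $m\ge n\ge C\log^3T$, $\Delta\le c\Delta_0$ and $T\ge C\log(2+\nu\Delta/\epsilon^2)$. For every budget $Q$ with $C|\mathcal I|\nu\Delta/\epsilon^2\le Q\le2^{cn/\log^2T}$,

$$
\mathcal E=\Theta(\min\{m,nT\}).
$$

*Proof.* Theorem 1 gives $\mathcal E\le\min\{m,\mathcal B\}$, and $\mathcal B=O(nT)$. For the converse, apply Theorem 2 to the first $m'=\min\{m,\lfloor cnT\rfloor\}$ bits of $\theta_p$. If the constant in the upper limit on $Q$ is small enough, the decoder recovers these bits with probability at least $1/4$. Independence and Fano's inequality give

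$$
I(\theta_p;\text{view}\mid\text{losses})\ge I(\theta_p;\text{log})\ge m'/4-1.\qquad∎
$$

## V. Implications for AugFL

**Keeping the PM on the server does not by itself hide it.** AugFL is a protocol in the sense of Definition 1, so Theorem 2 applies for any penalty parameters. It also applies after adding noise, clipping or decoys, whenever the run still ends at an $\epsilon$-FOSP.

**Extra client work does not help.** The minimax exposure has the same order throughout the range of $Q$ in Corollary 1. Some upper limit on $Q$ is necessary, because of the tabulation protocol in Section I.

**Personalization increases exposure.** Fix the other constants and let $\epsilon$ be small. For $\alpha=0$, the threshold $nT$ has order $n\sqrt\zeta\,\Delta\,\epsilon^{-3/2}$. For $\alpha>0$, it has order $n\min\{\alpha\beta\zeta,\lambda\mu_r\}\Delta\,\epsilon^{-2}$.

**Scope.** Theorem 2 is a worst-case statement about the general smooth regularizers allowed in [1]. It does not show that the particular contrastive regularizer used there discloses a whole PM. It also assumes black-box losses evaluated at points that the clients can see. Uploading the clients' data, or evaluating their losses under encryption or in trusted hardware, falls outside Definition 1.

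## VI. Conclusion

We determined the worst-case amount of a private PM that federated meta-learning must reveal. It is $\Theta(nT)$ bits, or the whole model if the model is smaller, even when a solution can be described in far fewer than $n$ bits. Two questions remain open: the exposure for specific distillation losses, and the tight dependence on $\Delta$ beyond the range $\Delta\le c\Delta_0$.

## Appendix

### Proof of Lemma 1

It suffices to treat one client, so we drop the index $i$. We have $\|J\|\le2$, so $\phi$ is 2-Lipschitz. Write

$$
\nabla f(\theta)-\nabla f(\bar\theta)=(J(\theta)-J(\bar\theta))\nabla L^q(\phi(\theta))+J(\bar\theta)\big[\nabla L^q(\phi(\theta))-\nabla L^q(\phi(\bar\theta))\big].
$$

The two terms have norms at most $\alpha\beta\zeta d$ and $4\mu d$. This proves that $\nabla F$ is $\nu$-Lipschitz. Since $\|\Gamma\|\le4\mu$, it also proves the bound with $8\mu$.

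By Taylor's theorem, the bracket differs from $\nabla^2L^q(\phi(\bar\theta))J(\bar\theta)(\theta-\bar\theta)$ by at most

$$
\tfrac12\zeta(2d)^2+\tfrac12\mu\alpha\zeta d^2\le\tfrac52\zeta d^2.
$$

Multiplying by $\|J(\bar\theta)\|\le2$ gives the bound with $5\zeta d$. ∎

### Proof of Lemma 2

Part 1 is immediate at height 1. At greater heights it follows from $p_v(e,0)=p_{v0}(e)$ and $p_v(e,1)=p_{v1}(e)$.

For part 2, a true output of a false message makes $\tau$ a root of a fixed nonzero polynomial of total degree at most $2H$. The Schwartz–Zippel lemma bounds the probability by $\delta$.

For part 3, an output determines its challenge, so the event is $M[\tau]=M'[\tau]$. Since $M\ne M'$, some coordinate of $M[\tau]-M'[\tau]$ is a nonzero polynomial in $\tau$ of degree at most $2H$. The same bound applies. ∎

### Proof of Lemma 3

By polarization, it suffices to bound repeated derivatives along a unit vector $d$. Let $d_i$ be the norm of the part of $d$ in registers of height $i$, with $d_{-1}=0$. Put

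$$
q_h=\sum_{i\ge h-1}\frac{r_h}{r_i}\,d_i.
$$

Young's convolution inequality gives $\sum_hq_h^2\le C$. We claim that

$$
|\partial_d^jP^{(h)}|\le C\,r_h^{2-j}q_h^j,\qquad 0\le j\le3. \tag{7}
$$

The function $P^{(h)}$ involves only registers of heights at least $h-1$. Fix a point and any $\vartheta>0$ with $\vartheta q_h\le r_h$. For a smooth function $g$, define

$$
N(g)=\sum_{j=0}^3\frac{\vartheta^j}{j!}\,|\partial_d^jg|.
$$

This quantity is subadditive, and it is submultiplicative by the Leibniz rule.

We have $V_{v0}=V_v(1-B_{v0})$ and $V_{v1}=V_vB_{v0}(1-B_{v1})$. The two multipliers are nonnegative and sum to at most 1. Hence

$$
\sum_{v\text{ of height }i}V_v\le1\qquad\text{for every }i. \tag{8}
$$

If the children have height $i\ge h-1$, then $\vartheta d_i/r_i\le1$, and so

$$
N(1-B_{v0})+N\big(B_{v0}(1-B_{v1})\big)\le1+C\vartheta d_i/r_i.
$$

The same bound, with $i=H$, holds for $N(1-B_{\rm root})$. Multiplying down the tree gives, for $h<H$,

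$$
\sum_{v\text{ of height }h+1}N(V_v)\le\prod_{i>h}(1+C\vartheta d_i/r_i)\le e^C.
$$

Now $P^{(h)}=\sum_vV_v(U_{v0}+B_{v0}U_{v1})$, summed over nodes of height $h+1$. By (5), $N(U_{v0}+B_{v0}U_{v1})\le C2^h$. Therefore $N(P^{(h)})\le Cr_h^2$. For $h=H$, this bound holds directly because $P^{(H)}=U_{\rm root}$. Taking $\vartheta=r_h/q_h$, or $\vartheta\to\infty$ if $q_h=0$, proves (7).

Summing (7) over $h$ gives the three bounds on $P$. If $d$ lies in one register of height $i$, it also gives

$$
|\partial_dP|\le C\sum_{h\le i+1}r_h^2/r_i\le Cr_i.
$$

For $E$, the Leibniz rule and (7) give

$$
|\partial_d^jE|\le C\sum_hr_h^{3-j}\sum_{i=0}^j|\omega^{(i)}(t/r_h)|\,q_h^{j-i}.
$$

For $j=1,2$, a geometric sum bounds this by $Cr_H^{3-j}$. For $j=3$, the terms with $i\le1$ contribute at most $C\sum_h(q_h^3+q_h^2)\le C$. The terms with $i\ge2$ vanish unless $1<|t|/r_h<2$, which holds for at most two values of $h$.

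Finally, each $\sigma_y$ is a sum of bumps with disjoint supports and unit-vector coefficients. Its first two derivatives are bounded, as are those of $\psi$. Each lookup term of $\Psi$ therefore has Hessian of norm at most $CC_0$, because its registers have comparable scales. Each register occurs in at most two lookup terms, so $\|\nabla^2\Psi\|\le CC_0$. ∎

### Proof of Lemma 4

*Part 1.* Let $\theta$ be clean, with $\|\nabla\Phi_j(\theta)\|\le c_0$.

**Step 1: the coordinate $t$.** We have $\partial_t\Phi_1=t$ and

$$
\partial_t\Phi_2=t-\sum_hr_h^{-1}\chi'(t/r_h)P^{(h)}.
$$

Since $P^{(h)}\ge0$ and $t\chi'(t/r_h)\le0$, both derivatives have absolute value at least $|t|$. Thus $|t|<1$, and $\Phi_j=\Psi-P$ near $\theta$.

**Step 2: the lookup registers.** For a lookup register $y$ of height $h$, let $w_y=y/r_h-\sigma_y$. Then

$$
\nabla_y\Phi_j=C_0r_h\nabla\psi(w_y)-\nabla_yP.
$$

Lemma 3 gives $\|\nabla\psi(w_y)\|\le(C+1)/C_0$. Choose $C_0$ so that this is at most $1/10$. Then $\|w_y\|<1/5$.

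Consider a summand in (3). If one of its state cutoffs is centered more than $1/8$ from the corresponding normalized register, the summand vanishes near $\theta$.

Otherwise, the targets of its lookup registers are exactly the codewords of the true values and the true message. Each of these registers is within $1/5$ of its target, hence more than $4/5$ from every other codeword. So each lookup factor is constant near $\theta$. It equals 1 if the corresponding claim or message is true, and 0 if it is false.

A surviving summand therefore involves only true, displayed claims. These are honest because $\theta$ is clean. In $D_v$, its message must then be $M_v$, by Lemma 2(1). Writing $u_v=u_{v,a_v}$, we obtain the following identities near $\theta$:

$$
\begin{aligned}
B_v&=\chi(32\|\xi_v-u_v\|),\\
W_v&=64(1-\|\xi_v-u_v\|^2)\,\chi(16\|\xi_v-u_v\|),\\
D_v&=B_{v0}B_{v1}\big(4+2\omega(\tfrac12\langle u_v,\xi_v\rangle)\big).
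\end{aligned}\tag{9}
$$

At a leaf, the product $B_{v0}B_{v1}$ is read as 1.

In particular $\nabla_yP=0$, so $C_0r_h\|\nabla\psi(w_y)\|\le c_0$. The gradient of this lookup term with respect to a state register then has norm at most $Cc_0$. Each state register occurs in at most two such terms. For small enough $c_0$, every state register $x=r_h\xi$ therefore satisfies

$$
\|\xi-\nabla_xP\|\le1/64. \tag{10}
$$

**Step 3: the state registers.** We show by induction on height that $\Lambda_v=1$ implies $B_v=1$ at $\theta$. Let $\Lambda_v=1$, let $v$ have height $h$, and let $x$ be its state register.

Suppose that $v$ has a parent $v'$. By (4), $P$ is the sum of $V_{v''}Z_{v''}$ over nodes $v''$ of height $h+1$, plus terms independent of $x$. The weights $V_{v''}$ are also independent of $x$. Since $\Lambda_v=1$, we have $V_{v'}=1$, and the other weights vanish by (8). If $v$ is a right child, its sibling's gate also equals 1. Hence $\nabla_xP=\nabla_xZ_{v'}$ equals $\nabla_xP_v$ plus a nonnegative multiple of $\nabla_xB_v$. If $v$ is the root, then $\nabla_xP=\nabla_xP_v$.

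Moreover,

$$
\nabla_xP_v=\nabla_{\xi_v}W_v+(S_h-Z_v)\nabla_xB_v+(1-B_v)\nabla_{\xi_v}D_v,
$$

with $S_h\ge Z_v$ by (5). The functions $W_v$ and $B_v$ in (9) are radially nonincreasing about $u_v$. Therefore

$$
\xi_v-\nabla_xP=\xi_v+b\,(\xi_v-u_v)-(1-B_v)B_{v0}B_{v1}\,\chi\big(\tfrac12\langle u_v,\xi_v\rangle\big)\,u_v \tag{11}
$$

for some $b\ge0$. We may take $b\ge128$ if $\|\xi_v-u_v\|\le1/16$, and $b=0$ if $\|\xi_v-u_v\|>1/8$.

Assume that $B_v<1$, so that $\|\xi_v-u_v\|>1/32$. There are two cases.

- If $B_v>0$, then $\|\xi_v-u_v\|<1/16$. The norm of (11) is at least $4-\frac{17}{16}-1>1$.
- If $B_v=0$, then $B_{v0}B_{v1}=1$. This is the convention at a leaf. At an internal node, $\Lambda_{v0}=1$ gives $B_{v0}=1$ by induction, and then $\Lambda_{v1}=1$ gives $B_{v1}=1$. If $\|\xi_v\|\le2$, expression (11) equals $(1+b)(\xi_v-u_v)$, whose norm exceeds $1/32$. If $\|\xi_v\|>2$, then $b=0$ and the norm exceeds 1.

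Both cases contradict (10), which completes the induction. Thus $B_{\rm root}=1$. By Step 2, the only surviving summand of $B_{\rm root}$ is the honest one, so $\theta$ displays $a_{\rm root}$.

*Part 2.* Set $t=0$ and $\xi_{\rm root}=\frac{128}{129}u_{\rm root}$. Set all other state registers to zero, and set every normalized lookup register to its target. The only nonzero target is the encoded value of $a_{\rm root}$, so this point is determined by the tables and $a_{\rm root}$.

Near this point $B_{\rm root}\equiv1$, so $P=r_HW_{\rm root}+S_H$. The gradient of $\Phi_j$ in the root's state register is $\xi_{\rm root}+128(\xi_{\rm root}-u_{\rm root})=0$. All other partial derivatives vanish as well. ∎

### Proof of Lemma 5

Fix the algorithm's randomness, and treat its output as one further query.

**What a query reveals.** We process each query in two stages.

1. *Checks.* For each pair of state and value registers that read $(v,e,K)$ and $z$, test whether $K=K(v,(e,z))$. These tests, at most $2H+1$ in number, identify the displayed claims.
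2. *Calls.* For each message register that reads $(v,M)$ with both inputs of $M$ displayed, reveal $a=\operatorname{out}(v,M)$ and $K(v,a)$. We say that $M$ is *called* and that $a$ is *issued* at $v$. There are at most $H$ calls.

The honest leaf claims are issued, with their keys, at the start.

Every register cutoff in (3) has support radius at most $2/5<1/2$. Hence each summand either vanishes near the queried point or is fully determined by the information above. The checks and calls therefore determine the answer to the query.

**Bad events.** Consider the following events.

- (B1) A check succeeds for a claim that has not yet been issued.
- (B2) The first call of a false message issues a true claim.
- (B3) The first call of a message $M$ issues an output of a different message at the same node, read in this or an earlier query.

Compare the run with a simulation in which every check of an unissued claim is answered negatively. The two agree until (B1) occurs. In the simulation, the keys of unissued claims and the challenges of uncalled messages are uniform and independent of the past. By Lemma 2, some bad event occurs with probability at most

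$$
(Q+1)(2H+1)2^{-\ell}+(Q+1)H\delta+(Q+1)^2H\delta\le5H^2(Q+1)^2\,2^{-\ell}.
$$

Assume from now on that none occurs.

**Issued true claims are honest.** We use induction on height, the leaf case being immediate. Suppose that a call of $M$ issues a true claim at $v$. Then $M$ is true, since (B2) does not occur. Its inputs are true and displayed, so they were issued earlier, since (B1) does not occur. By induction they are honest. Hence $M=M_v$, and the issued claim is $a_v$.

This argument also shows that, at an internal node, $a_v$ can be issued only if $M_v$ is called and $a_{v0},a_{v1}$ have been issued.

**Decoding.** Every claim displayed by $\hat\theta$ has been issued, so $\hat\theta$ is clean. If $\|\nabla\Phi_j(\hat\theta)\|\le c_0$, Lemma 4 shows that $\hat\theta$ displays $a_{\rm root}$. This claim has therefore been issued. Descending the tree, we find that every $M_v$ has been called.

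The decoder starts from $a_{\rm root}$. Suppose that it holds $a_v$ at an internal node $v$. The message $M_v$ appears in the log and has $a_v$ as an output. Since (B3) does not occur, no other message at $v$ with this output is read up to the first call of $M_v$. The decoder thus selects $M_v$ and passes $a_{v0},a_{v1}$ to the children.

At height 1, it obtains $M_v=p_v$ for every $v$. The coefficients of these polynomials are the blocks of $\theta_p$. ∎
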